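\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{{\sf E}}
\newcommand{\PP}{{\sf P}}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\Err}{{\cal E}}
\newcommand{\qdet}{{\bf det}}

\begin{document}

\title{The Spectral Error of Randomized Quaternion SVD:\\ The Exact Deviation Rate for Every Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the upper tail of the spectral error of the randomized quaternion singular value decomposition (QSVD) with $\ell$ Gaussian samples. For every input matrix and every threshold, the probability of reaching the threshold lies between $c(\ell+1)^{-15}\e^{-2D}$ and $\e^{-2D}$. Here $c>0$ is an absolute constant and $D$ is an explicit function of the singular values, the threshold and $\ell$. The mean square error is at most $\lambda d_\lambda/(\ell+\frac12-d_\lambda)$ whenever the effective dimension $d_\lambda$ is below $\ell+\frac12$. In particular, the average error is at most $(\sum_{j>k}\sigma_j^2)^{1/2}/(\sqrt{\ell+1/2}-\sqrt k)$, and the constant one is optimal. This removes one of the two terms in the bound of Liu, Ling and Jia and divides the other by more than three. The main tool is a correlation inequality for the singular values of the residual.

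\medskip\noindent{\bf Keywords:} randomized quaternion SVD; spectral error; deviation bound; positive association; spherical integral.
\end{abstract}

\section{Introduction}

A color image can be stored as a quaternion matrix, and compressing it or extracting its features then becomes a low-rank approximation problem. For large matrices, Liu, Ling and Jia \cite{llj} proposed a randomized QSVD, which projects the input ${\bf A}$ onto the span of $\ell$ quaternion Gaussian combinations of its columns. Their main theorems bound the average error and its deviations in the Frobenius and spectral norms. In their experiment with slowly decaying singular values, the average and deviation bounds in the spectral norm exceed the observed error about 15 and 40 times. In this paper we replace these two bounds by sharp ones.

The analysis in \cite{llj} adapts that of Halko, Martinsson and Tropp \cite{hmt}, and later quaternion algorithms \cite{akl,cy} build on its estimates. For real and complex matrices the Frobenius error is now well understood. Epperly and Webber \cite{ew} found its exact worst-case mean square, and Akhtiamov, Ghane and Hassibi \cite{agh} gave its asymptotic value for a given spectrum.

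Less is known in the spectral norm. Witten and Cand\`es \cite{wc} expressed the worst case as the norm of a random matrix, without a sharp estimate of that norm in general; see \cite[Sect.~3.3]{ew}. Refined upper bounds appear in \cite{tw}, and bounds in terms of the effective dimension in \cite{ftu}. Wang and Townsend \cite{wt} treat the related subspace error. The spectral error is also the radius of a random section of an ellipsoid. In that form, Hinrichs et al.\ \cite{hknpu} bounded it by $C\ell^{-1/2}(\sum_{j\ge \ell/4}\sigma_j^2)^{1/2}$ with high probability in the real case; see also \cite{gltv}. These results do not identify the probability of a given spectral error for a given matrix.

In random matrix theory, Guionnet and Ma\"\i da \cite{gm} and Mergny and Potters \cite{mp} computed large deviation rates for extreme eigenvalues of invariant models by tilting with spherical integrals. We take the use of spherical integrals from these works, and our rate is a finite-dimensional analogue of theirs. Their results are limits in which the dimension grows and the spectral distribution converges. An algorithm, however, runs with a fixed small $\ell$ on an arbitrary spectrum. Three questions arise.
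\begin{itemize}
\item How can sharp constants be obtained for quaternions? The real counterpart of a quaternion Gaussian matrix has dependent blocks, and separating them loses constant factors. We work with the exact law of the singular values of the residual.
\item What replaces the convergence of the spectral distribution? We show that the residual singular values are positively associated. A ratio of spherical integrals can then be averaged with no error term.
\item Is the resulting rate correct for each matrix? We prove a lower bound with the same rate, using the Kac--Rice formula and an inequality for real-rooted polynomials.
\end{itemize}
The answers give an average bound with no remainder term, and they determine every upper tail probability up to a factor polynomial in $\ell$. We are not aware of earlier results of either kind for real, complex or quaternion test matrices. Our proofs cover the last two cases.

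Section 2 collects the tools. Section 3 recalls the algorithm and rewrites its error as an eigenvalue. Section 4 states and proves the error bounds, and Section 5 examines their sharpness in examples.

We write ${\mathbb Q}^{m\times n}$ for the $m\times n$ quaternion matrices, $\PP$ and $\E$ for probability and expectation, and $a_+=\max(a,0)$. The length of an interval $J$ is $|J|$. The relation $a\gtrsim b$ means $a\ge cb$ for an absolute constant $c>0$. Vectors in ${\mathbb R}^d$ are compared coordinatewise, with minimum $\wedge$ and maximum $\vee$.

\section{Preliminaries}

\subsection{Quaternion matrices and Gaussian vectors}

We refer to \cite{zh} for the QSVD and the spectral theorem. For Hermitian ${\bf H}$, $\qdet({\bf H})$ is the product of its real eigenvalues, and ${\bf H}|_{\cal V}$ is its compression to a subspace ${\cal V}$.

Throughout, $\theta=2$, so that a quaternion has $2\theta$ real components. The real linear map ${\bf v}\mapsto{\bf Hv}$ has determinant $\qdet({\bf H})^{2\theta}$. A matrix is called \emph{standard Gaussian} if all its real components are independent $N(0,1/(2\theta))$ variables. This differs from \cite{llj} by a scalar factor that does not affect the algorithm. The law is unitarily invariant, and the squared modulus of an entry has the gamma distribution with shape $\theta$ and mean one.

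\begin{lemma}\label{l:det}
Let ${\bf H}\in{\mathbb Q}^{d\times d}$ be Hermitian.

(i) If ${\bf H}$ is invertible and $\|{\bf v}\|_2=1$, then $\qdet({\bf H}|_{{\bf v}^\perp})=\qdet({\bf H})\,{\bf v}^*{\bf H}^{-1}{\bf v}$.

(ii) If ${\bf Z}\in{\mathbb Q}^{d\times j}$ is standard Gaussian, then $\E\,\qdet({\bf Z}^*{\bf HZ})$ equals $j!$ times the coefficient of $z^j$ in $\qdet(I+z{\bf H})$.
\end{lemma}
\begin{proof}
A Hermitian matrix and one vector can be made real simultaneously: diagonalize the matrix, then multiply the basis vectors by unit quaternions. This reduces (i) to the real case. It also shows that $\qdet({\bf H}+a{\bf vv}^*)$ is affine in $a\in{\mathbb R}$.

For (ii), take ${\bf H}={\rm diag}(a_i)$. Then $\qdet({\bf Z}^*{\bf HZ})$ is affine in each $a_i$ and homogeneous of degree $j$. Hence it equals $\sum_{|S|=j}\qdet({\bf Z}_S^*{\bf Z}_S)\prod_{i\in S}a_i$, where ${\bf Z}_S$ consists of the rows in $S$. Gram--Schmidt orthogonalization gives $\E\,\qdet({\bf Z}_S^*{\bf Z}_S)=j!$.
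\end{proof}

\subsection{Tools from probability}

We use five known results, together with the fact that products and linear images of log-concave laws are log-concave.

{\bf (F1) Dixon--Anderson density} \cite[Sect.~4.2]{fo}. Let $\lambda_1<\dots<\lambda_d$, and let $w_i$ be independent identically distributed gamma variables of shape $\theta$. The zeros $\mu_1<\dots<\mu_{d-1}$ of $\sum_iw_i/(\lambda_i-y)$ have density proportional to
$$
\prod_{i<j}(\mu_j-\mu_i)\prod_{i,j}|\mu_i-\lambda_j|^{\theta-1}\quad\mbox{on}\quad\lambda_1<\mu_1<\lambda_2<\dots<\mu_{d-1}<\lambda_d .
$$

{\bf (F2) Holley and FKG inequalities} \cite{kr}. Let two probability densities on a sublattice of ${\mathbb R}^d$ satisfy $f_1(y)f_2(y')\le f_1(y\wedge y')f_2(y\vee y')$. Then $\int Ff_1\ge\int Ff_2$ for bounded nonincreasing $F$. If the condition holds with $f_1=f_2$, any two bounded nonincreasing functions have nonnegative covariance under $f_1$.

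{\bf (F3) Efron's theorem} \cite{ef}. If $X_1,\dots,X_d$ are independent with log-concave densities, then $\E[X_i\mid\sum_jX_j=y]$ is nondecreasing in $y$.

{\bf (F4) Log-concave densities} \cite[Theorem 5.14]{lv}. A log-concave density on ${\mathbb R}^2$ with mean zero and identity covariance is $\gtrsim1$ on the disc of radius $1/9$ about the origin.

{\bf (F5) Kac--Rice formula}, in its coarea form \cite[Chap.~13]{bcss}; see also \cite{aw}. Let $F(G,\cdot)$ be a smooth section of a Euclidean vector bundle of rank $\dim{\cal Y}$ over a Riemannian manifold ${\cal Y}$. Suppose it depends smoothly on a random vector $G$ with smooth density, and that $\partial_GF$ is onto at every zero. Then the expected number of nondegenerate zeros is
$$
\int_{\cal Y}\E\big[\delta(F(G,y))\,|\det\partial_yF(G,y)|\big]\dd y .
$$
Here $\E[\delta(F)Z]$ is the surface integral over $\{G:F=0\}$ of $Z$ times the density of $G$, divided by the normal Jacobian of $G\mapsto F$.

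\section{Randomized QSVD and its residual}

Let ${\bf A}\in{\mathbb Q}^{m\times n}$ have rank $r$ and singular values $\sigma_1\ge\dots\ge\sigma_r>0$. Put $\tau_k=(\sum_{j>k}\sigma_j^2)^{1/2}$. The approximation analyzed in \cite{llj} is the following.

\begin{algorithm}[\cite{llj}, before truncation]\label{alg}
Choose integers $k\ge1$ and $p,q\ge0$, and let $\ell=k+p$.

(1) Draw a standard Gaussian ${\bf\Omega}\in{\mathbb Q}^{n\times\ell}$.

(2) Find an orthonormal basis ${\bf Q}$ of the range of $({\bf AA}^*)^q{\bf A\Omega}$.

(3) Return $\widehat{\bf A}^{(q)}_\ell={\bf QQ}^*{\bf A}$, factored through the QSVD of ${\bf Q}^*{\bf A}$.
\end{algorithm}

The error vanishes almost surely if $\ell\ge r$, so we assume $1\le\ell<r$. Write $\Err=\|\widehat{\bf A}^{(0)}_\ell-{\bf A}\|_2$. For $p\ge1$ and $\eta=\e\sqrt{4\ell+2}/(4p+4)$, the spectral bounds in \cite[Sect.~4.1]{llj} are
\begin{equation}\label{old1}
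\E\Err\le\Big(1+3\sqrt{\tfrac{k}{4p+2}}\Big)\sigma_{k+1}+6\eta\tau_k
\end{equation}
and, for $t\ge1$ and $u>0$,
\begin{equation}\label{old2}
\PP\Big\{\Err>\Big(1+\tfrac{3t}2\sqrt{\tfrac{3k}{p+1}}+ut\eta\Big)\sigma_{k+1}+3t\eta\tau_k\Big\}\le2t^{-4p}+\e^{-u^2/2}.
\end{equation}

We start from an exact expression for $\Err$, namely the ellipsoid section studied in \cite{hknpu}. Let ${\bf A}={\bf U}\Sigma{\bf V}^*$ be the compact QSVD and put
$$
b_i=\sigma_i^{-2},\qquad B={\rm diag}(b_1,\dots,b_r),\qquad{\bf G}={\bf V}^*{\bf\Omega},\qquad L=\ell+1 .
$$
The matrix ${\bf G}$ is standard Gaussian, so $\ker{\bf G}^*$ is a uniformly distributed subspace of codimension $\ell$. Let $\mu=(\mu_1\le\dots\le\mu_{r-\ell})$ be the eigenvalues of $B|_{\ker{\bf G}^*}$. By interlacing, $b_j\le\mu_j\le b_{j+\ell}$.

\begin{lemma}\label{l:red}
Almost surely, $\Err^2=1/\mu_1$.
\end{lemma}
\begin{proof}
Taking adjoints, $\Err$ is the maximum of $\|\Sigma{\bf y}\|_2/\|{\bf y}\|_2$ subject to ${\bf G}^*\Sigma{\bf y}=0$. Substitute ${\bf v}=\Sigma{\bf y}$.
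\end{proof}

\section{Error analysis}

We state the results in Section \ref{s:main}, study the random vector $\mu$ in Section \ref{s:stat}, and complete the proofs in Section \ref{s:proofs}.

\subsection{Main results}\label{s:main}

For $u<b_1$ and $0<\kappa\le r$, define
$$
\Phi(u)=\sum_{i=1}^r\frac1{b_i-u},\qquad\frac1{T_\kappa}=\sup_{u<b_1}\Big(u+\frac\kappa{\Phi(u)}\Big).
$$
The last expression is the familiar lower spectral edge of a free compression; see \cite{ns,mss}.

\begin{theorem}[Average spectral error]\label{t:mean}
For every ${\bf A}$ and every $1\le\ell<r$,
$$
\E\Err^2\le T_{\ell+1/2}.
$$
In particular, if $\lambda>0$ and $d_\lambda=\sum_i\sigma_i^2/(\sigma_i^2+\lambda)<\ell+\frac12$, then
\begin{equation}\label{eff}
\E\Err^2\le\frac{\lambda d_\lambda}{\ell+\frac12-d_\lambda}.
\end{equation}
For $q>0$, the same bounds hold for $\E\|\widehat{\bf A}^{(q)}_\ell-{\bf A}\|_2^{4q+2}$ with $\sigma_i^{2q+1}$ in place of $\sigma_i$.
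\end{theorem}

For $x>0$, call $s>0$ \emph{admissible} if $1+s(b_1-x)>0$. Define
\begin{equation}\label{rate}
h_x(s)=L-\sum_{i=1}^r\frac1{1+s(b_i-x)},\qquad D(x)=\int_{s\ {\rm admissible}}h_x(s)_+\frac{\dd s}s .
\end{equation}

\begin{theorem}[Exact deviation rate of the spectral error]\label{t:tail}
There is an absolute constant $c>0$ such that, for every ${\bf A}$, every $1\le\ell<r$ and every $x>0$,
\begin{equation}\label{tail}
\frac{c}{(\ell+1)^{15}}\,\e^{-2D(x)}\ \le\ \PP\{\Err^2\ge1/x\}\ \le\ \e^{-2D(x)} .
\end{equation}
\end{theorem}

Both sides of (\ref{tail}) have the same rate, at the same threshold and the same sample size. Their ratio does not depend on the dimensions, the singular values or the threshold. The rate is also easy to compute. The function $h_x$ is concave, so it is positive on an interval. With $\chi(z)=\prod_i(z+b_i-x)$,
\begin{equation}\label{anti}
\int_{s_1}^{s_2}h_x(s)\frac{\dd s}s=\log\frac{s_2^L\,\chi(1/s_2)}{s_1^L\,\chi(1/s_1)} .
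\end{equation}
Corollary \ref{c:simple} below gives consequences in the format of (\ref{old1}) and (\ref{old2}).

\subsection{Statistical analysis of the residual spectrum}\label{s:stat}

We first prepare the upper bounds. The starting point is that the entries of $\mu$ are positively associated.

\begin{lemma}\label{l:assoc}
If $F_1,F_2$ are continuous nonincreasing functions on ${\mathbb R}^{r-\ell}$, then $\E[F_1(\mu)F_2(\mu)]\ge\E F_1(\mu)\,\E F_2(\mu)$.
\end{lemma}
\begin{proof}
By continuity we may assume that the $b_i$ are distinct. Impose orthogonality to the columns of ${\bf G}$ one at a time. Suppose the current compression has eigenvalues $\lambda$. In its eigenbasis, the projection of the next column onto the current subspace is a standard Gaussian vector ${\bf g}$. By Lemma \ref{l:det}(i), the next eigenvalues $\nu$ are the zeros of $\sum_i|{\bf g}_i|^2/(\lambda_i-y)$. So the successive spectra form a Markov chain, whose transition densities $f(\nu\mid\lambda)$ are given by (F1).

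Up to a factor depending only on $\lambda$, the density $f(\nu\mid\lambda)$, including its support condition, is a product of terms $\omega(a-a')$. Here $a,a'$ are two coordinates of $(\lambda,\nu)$, and $\omega(y)=y^\alpha1_{y>0}$ with $\alpha\in\{1,\theta-1\}$. Since $\alpha\ge0$, $\omega$ is log-concave, and therefore $\omega(a-a')$ is log-supermodular in $(a,a')$. Multiplying over the terms gives, for $\lambda\le\lambda'$,
$$
f(\nu\mid\lambda)f(\nu'\mid\lambda')\le f(\nu\wedge\nu'\mid\lambda)f(\nu\vee\nu'\mid\lambda'),
$$
because the normalizing factors agree on the two sides. By (F2), each transition operator ${\cal K}$ preserves bounded nonincreasing functions and satisfies ${\cal K}(F_1F_2)\ge({\cal K}F_1)({\cal K}F_2)$ on them. Both properties pass to a composition of such operators.
\end{proof}

For $\lambda\in{\mathbb R}^d$ and $y>0$, define the spherical integral
$$
I_\lambda(y)=\E\exp\Big(-\theta y\sum_i\lambda_i|{\bf v}_i|^2\Big),
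$$
where ${\bf v}$ is a uniform unit vector in ${\mathbb Q}^d$. The weights $|{\bf v}_i|^2$ have the Dirichlet law with all parameters equal to $\theta$. Let $U_\lambda(y)$ be the unique $u<\min_i\lambda_i$ with $\sum_i(\lambda_i-u)^{-1}=y$, and write $U=U_b=\Phi^{-1}$.

\begin{lemma}\label{l:sph}
(i) For $0<\varphi<\psi$, both $I_\lambda(\varphi)$ and $I_\lambda(\psi)/I_\lambda(\varphi)$ are nonincreasing in $\lambda$.

(ii) If $\lambda_1=\min_i\lambda_i$, then for all $y>0$,
$$
U_\lambda(y)+\frac dy\ \le\ -\frac1\theta\,\frac{I_\lambda'(y)}{I_\lambda(y)}\ \le\ \lambda_1+\frac{d-1}y .
$$
\end{lemma}
\begin{proof}
Fix $u<\min_i\lambda_i$. Let $X_i$ be independent gamma variables with shape $\theta$ and means $a_i=1/(\lambda_i-u)$. Given $\sum_iX_i=y$, the vector $X/y$ has the Dirichlet law reweighted by the integrand of $I_\lambda(y)$. Thus $\xi_i(y)=\E[X_i\mid\sum_jX_j=y]$ does not depend on $u$, and
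\begin{equation}\label{logder}
-\frac1\theta\frac{\partial\log I_\lambda(y)}{\partial\lambda_i}=\xi_i(y),\qquad
-\frac1\theta\frac{I'_\lambda(y)}{I_\lambda(y)}=\frac1y\sum_i\lambda_i\xi_i(y)=u+\frac1y\sum_i\frac{\xi_i(y)}{a_i}.
\end{equation}
The functions $\xi_i$ are positive, and they are nondecreasing by (F3). This proves (i).

For the right inequality in (ii), rescale the Dirichlet integral. Up to a constant factor,
$$
y^{\theta(d-1)}\e^{\theta y\lambda_1}I_\lambda(y)=\int_{w_j>0,\ \sum_{j\ge2}w_j<y}\Big(1-\frac1y\sum_{j\ge2}w_j\Big)^{\theta-1}\prod_{j\ge2}w_j^{\theta-1}\e^{-\theta(\lambda_j-\lambda_1)w_j}\dd w_j .
$$
The right side is nondecreasing in $y$. Take the logarithmic derivative.

For the left inequality, fix $y$ and choose $u=U_\lambda(y)$, so that $\sum_ia_i=y$. Put $\epsilon_i=\xi_i(y)/a_i-1$. Then $\sum_ia_i\epsilon_i=0$, and by (\ref{logder}) it suffices to show that $\sum_i\epsilon_i\ge0$.

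Let $f$ be the density of $\sum_iX_i$. Multiplying the density of $X_i$ by $w/a_i$ raises its shape by one, which amounts to adding an independent exponential variable of mean $a_i/\theta$. Hence
$$
\epsilon_i=\frac\theta{a_i}\int_0^\infty\Big(\frac{f(y-w)}{f(y)}-1\Big)\e^{-\theta w/a_i}\dd w .
$$
Since $f$ is log-concave, there is $w_0\ge0$ such that the bracket is nonnegative for $w<w_0$ and nonpositive for $w>w_0$. The function
$$
a\mapsto\int_0^\infty\Big(\frac{f(y-w)}{f(y)}-1\Big)\e^{-\theta(w-w_0)/a}\dd w
$$
is therefore nonincreasing, and at $a_i$ it has the sign of $\epsilon_i$. So there is $a_0>0$ with $(a_0-a_i)\epsilon_i\ge0$ for all $i$. Summing gives $a_0\sum_i\epsilon_i\ge\sum_ia_i\epsilon_i=0$.
\end{proof}

All our upper bounds come from the next inequality.

\begin{theorem}\label{t:lap}
For $0<\varphi<\psi$,
$$
\E\,\e^{-\theta(\psi-\varphi)\mu_1}\le\exp\Big(-\theta\int_\varphi^\psi\Big(U(y)+\frac Ly\Big)\dd y\Big).
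$$
\end{theorem}
\begin{proof}
A uniform unit vector in the uniform subspace $\ker{\bf G}^*$ is a uniform unit vector in ${\mathbb Q}^r$. Hence $\E I_\mu(y)=I_b(y)$. Lemmas \ref{l:assoc} and \ref{l:sph}(i) give
$$
I_b(\psi)=\E\Big[I_\mu(\varphi)\frac{I_\mu(\psi)}{I_\mu(\varphi)}\Big]\ge I_b(\varphi)\,\E\frac{I_\mu(\psi)}{I_\mu(\varphi)} .
$$
Integrating Lemma \ref{l:sph}(ii) over $[\varphi,\psi]$ gives
$$
\frac{I_\mu(\psi)}{I_\mu(\varphi)}\ge\e^{-\theta(\psi-\varphi)\mu_1}\Big(\frac\varphi\psi\Big)^{\theta(r-L)},\qquad
\frac{I_b(\psi)}{I_b(\varphi)}\le\exp\Big(-\theta\int_\varphi^\psi U(y)\dd y\Big)\Big(\frac\varphi\psi\Big)^{\theta r}.
$$
Combine the three inequalities.
\end{proof}

The following lemma links this exponent to $D$.

\begin{lemma}\label{l:rate}
Let $x\ge b_1$ and $J_x=\{y>0:U(y)+L/y>x\}$.

(i) $J_x=\{Ls:h_x(s)>0\}$ is an interval, and $D(x)=\int_{J_x}(U(y)+L/y-x)\dd y$.

(ii) On $(b_1,\infty)$, $D$ is finite and convex, with $-D'(x)=|J_x|$ almost everywhere. Moreover $D(x)\to D(b_1)$ as $x\downarrow b_1$.

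(iii) If $x>b_1$ and $0\le h_x\le\frac12$ on an interval $J$, then $\int_Jh_x(s)\dd s/s\le5+\frac12\log L$.
\end{lemma}
\begin{proof}
The substitution $u=x-1/s$ maps the admissible $s$ onto $u<b_1$, and
\begin{equation}\label{hphi}
h_x(s)=L-(x-u)\Phi(u).
\end{equation}
Thus $h_x(s)>0$ exactly when $u<U(Ls)$, that is, when $Ls\in J_x$. Both integrals in (i) equal the area of
$$
\{(u,y):u<b_1,\ \Phi(u)<y<L/(x-u)\}=\{(u,y):y>0,\ x-L/y<u<U(y)\}.
$$
For $x>b_1$ the admissible range is bounded and $h_x(0)=L-r\le0$, so $D(x)$ is finite. The rest of (ii) follows from $D(x)=\int_0^\infty(U(y)+L/y-x)_+\dd y$.

For (iii), put $\rho_i(s)=1/(1+s(b_i-x))$ and $N(s)=\sum_{b_i<x}(\rho_i(s)-1)$. We have $s\rho_i'=-\rho_i(1-\rho_i)$, and ${\rm dist}(\rho,{\mathbb Z})\le2\rho|1-\rho|$ for $\rho>0$. Since $L$ is an integer, on $J$ we get
$$
h_x={\rm dist}\Big(\sum_i\rho_i,{\mathbb Z}\Big)\le2s\sum_i|\rho_i'|=2s(h_x'+2N').
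$$
Let $\bar s=\sup J$. The function $N$ is increasing and convex, with $N(0)=0$ and $N(\bar s)\le L$. So $N(\bar s/L)\le1$. The part of $J$ below $\bar s/L$ therefore contributes at most $1+4$. The remaining part contributes at most $\frac12\log L$.
\end{proof}

We now prepare the lower bound. The next lemma combines the barrier argument of Marcus, Spielman and Srivastava \cite{mss} with a coefficient estimate in the spirit of Gurvits \cite{gu}. Roots of both signs are allowed.

\begin{lemma}\label{l:poly}
Let $P$ be a real-rooted polynomial of degree at least $\ell$ with positive leading coefficient, and let $\kappa=\ell+\frac34$. Suppose $z_1>0$ exceeds all roots of $P$ and $z_1P'(z_1)/P(z_1)\le\kappa$. Then
$$
P^{(\ell)}(0)\ge\tfrac14\kappa^\ell\e^{-\kappa}\inf_{z\ge z_1}P(z)/z^\ell .
$$
\end{lemma}
\begin{proof}
If $\deg P=\ell$, let $z\to\infty$ and use $\kappa^\ell\e^{-\kappa}\le\ell!$. Now let $\deg P>\ell$ and $\gamma=\kappa/z_1$.

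Suppose $R$ is real-rooted of degree at least two, $y$ exceeds its roots, and $(R'/R)(y)\le\gamma$. Then $y'=y-1/\gamma$ also exceeds its roots. To the right of the roots, $H=R/R'$ is positive and concave, being a multiple of a harmonic mean of affine functions. Since $H'=1-HR''/R'$,
$$
\frac1\gamma\le H(y)\le H(y')+\frac{H'(y')}\gamma=\frac1\gamma+H(y')\Big(1-\frac{R''(y')}{\gamma R'(y')}\Big).
$$
Hence $(R''/R')(y')\le\gamma$.

Apply this step $\ell$ times, starting from $P$ and $z_1$. The point $y=z_1-\ell/\gamma=3/(4\gamma)$ exceeds all roots $a_j$ of $R=P^{(\ell)}$, and $\varphi=(R'/R)(y)$ lies in $(0,\gamma]$. Consequently
$$
\frac{R(0)}{R(y)}=\prod_j\Big(1-\frac y{y-a_j}\Big)\ge1-y\varphi\ge\frac14 .
$$
By log-concavity, $R(z)\le R(y)\e^{\varphi(z-y)}\le R(y)\e^{\varphi z}$ to the right of the roots of $R$. Integrate this bound $\ell$ times, each time from the largest root of the next lower derivative of $P$. These roots do not decrease along the way. We obtain $P(z)\le R(y)\varphi^{-\ell}\e^{\varphi z}$ for $z\ge z_1$. Take $z=\kappa/\varphi\ge z_1$.
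\end{proof}

In the next two lemmas, $x$ differs from all $b_i$. Let $w_1,\dots,w_r$ be independent gamma variables with shape $\theta$ and mean one. Put $c_i=b_i-x$, $\Delta=\prod_ic_i$, and
$$
Y=\sum_i\frac{w_i}{c_i},\qquad W=\sum_i\frac{w_i}{c_i^2},\qquad P(z)=\chi(z)\sum_i\frac{w_i}{c_i+z}.
$$

\begin{lemma}\label{l:kr}
The expected number of the $\mu_j$ in an open interval is at least the integral over that interval of
$$
\varrho(x)=K\,\E\Big[\delta(Y)\,W^{1-\theta L}\,\Big|\frac{P^{(\ell)}(0)}{\ell\Delta}\Big|^{2\theta}\Big],\qquad K=\frac{\theta^{\theta(\ell-1)}\Gamma(\theta)}{\Gamma(\theta\ell)} .
$$
\end{lemma}
\begin{proof}
Restrict to ${\bf G}$ of full column rank. Let $C=B-xI$ and ${\bf M}={\bf G}^*C^{-1}{\bf G}$. The number $x$ is one of the $\mu_j$ exactly when $C{\bf v}={\bf G}\zeta$ and ${\bf G}^*{\bf v}=0$ have a nonzero solution, that is, when ${\bf M}$ is singular.

Let the unit vector $\zeta$ represent a point of the projective space of ${\mathbb Q}^\ell$. In the quotient metric of the sphere, this space has volume $\pi^{\theta(\ell-1)}\Gamma(\theta)/\Gamma(\theta\ell)$. We apply (F5), in the variables $(x,\zeta)$, to
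$$
F=\big(\zeta^*{\bf M}\zeta,\ (I-\zeta\zeta^*){\bf M}\zeta\big),
$$
whose second component is a tangent vector. By unitary invariance, it suffices to evaluate the integrand at $\zeta=e_1$.

Write ${\bf G}=[{\bf g}\ {\bf G}_1]$ and $w_i=|{\bf g}_i|^2$. Then $F=(Y,{\bf G}_1^*C^{-1}{\bf g})$, and its derivative in ${\bf G}$ is onto because ${\bf g}\ne0$. At a zero, its derivative in $(x,\zeta)$ is block triangular, with determinant of modulus
$$
W\,|\qdet({\bf G}_1^*C^{-1}{\bf G}_1)|^{2\theta}.
$$
At a nondegenerate zero, $\ker{\bf M}$ is thus one-dimensional. Distinct nondegenerate zeros therefore give distinct eigenvalues.

Given ${\bf g}$, the density of ${\bf G}_1^*C^{-1}{\bf g}$ at zero is $(\theta/(\pi W))^{\theta(\ell-1)}$. Given also that this vector vanishes, the columns of ${\bf G}_1$ are independent standard Gaussian vectors in ${\bf v}^\perp$, where ${\bf v}=C^{-1}{\bf g}/\sqrt W$. Let $\E_1$ denote expectation over these columns. After integration over $\zeta$, the integrand of (F5) becomes
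$$
K\,\E\big[\delta(Y)\,W^{1-\theta(\ell-1)}\,\E_1|\qdet({\bf G}_1^*C^{-1}{\bf G}_1)|^{2\theta}\big].
$$
On $Y=0$, Lemma \ref{l:det}(i) gives
$$
\qdet\big((I+zC^{-1})|_{{\bf v}^\perp}\big)=\frac{\chi(z)}{\Delta W}\sum_i\frac{w_i}{c_i(c_i+z)}=-\frac{P(z)}{z\Delta W}.
$$
By Lemma \ref{l:det}(ii), $\E_1\qdet({\bf G}_1^*C^{-1}{\bf G}_1)=-P^{(\ell)}(0)/(\ell\Delta W)$. Jensen's inequality for $\E_1$ finishes the proof.
\end{proof}

\begin{lemma}\label{l:dens}
If $b_1<x<b_L$ and $\max_sh_x(s)>\frac12$, then
$\varrho(x)\gtrsim L^{-6\theta-1/2}\,|J_x|\,\e^{-\theta D(x)}$.
\end{lemma}
\begin{proof}
The concave function $h_x$ is nonpositive at zero and tends to $-\infty$ at the end of the admissible range. So $h_x(s)=\frac14$ has two solutions $0<s_1<s_2$. By concavity, $[s_1,s_2]$ contains the midpoint of the maximizer and any point where $h_x>0$. Hence
\begin{equation}\label{len}
s_2-s_1\ge|J_x|/(2L).
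\end{equation}
Put $z_j=1/s_j$, $\rho_i=z_1/(c_i+z_1)$ and $\bar\rho_i=z_2/(c_i+z_2)$. These numbers are positive, and $\sum_i\rho_i=\sum_i\bar\rho_i=\kappa=\ell+\frac34$. Let $S=\sum_iw_i\min(1,\rho_i)$.

\emph{Step 1: the polynomial.} The roots of $P$ are real and interlace those of $\chi$. Therefore $z_1$ exceeds them, and $z_1(P'/P)(z_1)\le z_1(\chi'/\chi)(z_1)=\kappa$. For $z\ge z_1$ we have $z/(c_i+z)\ge\min(1,\rho_i)$. Since $h_x\le\frac14$ on $(0,s_1]$, (\ref{anti}) and Lemma \ref{l:rate}(iii) give $\chi(z)z^{-L}\gtrsim L^{-1/2}\chi(z_1)z_1^{-L}$ for these $z$. Now Lemma \ref{l:poly} and $\kappa^\ell\e^{-\kappa}\gtrsim L^{-1}(L/\e)^L$ yield
\begin{equation}\label{step1}
P^{(\ell)}(0)/\ell\gtrsim L^{-5/2}(L/\e)^L\,\chi(z_1)z_1^{-L}\,S .
\end{equation}

\emph{Step 2: change of measure.} Under a new expectation $\tilde\E$, let the $w_i$ be independent gamma variables with shape $\theta$ and means
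$$
\nu_i=\frac{c_i^2}{(c_i+z_1)(c_i+z_2)} .
$$
The density of the old law with respect to the new one is
$$
\Big(\frac{\Delta^2}{\chi(z_1)\chi(z_2)}\Big)^\theta\exp\big(\theta(z_1+z_2)Y+\theta z_1z_2W\big).
$$
Minimizing over $W>0$ shows that $W^{1-\theta L}\e^{\theta z_1z_2W}\ge(\e z_1z_2/L)^{\theta L-1}$. Together with (\ref{step1}), this gives
$$
\varrho(x)\gtrsim KL^{-5\theta}(L/\e)^{\theta L+1}\Big(\frac{\chi(z_1)z_2^L}{\chi(z_2)z_1^L}\Big)^\theta\,\frac{\tilde\E[\delta(Y)S^{2\theta}]}{z_1z_2}.
$$
By Stirling's formula, $K(L/\e)^{\theta L+1}\gtrsim L^{\theta+3/2}$. By (\ref{anti}), the ratio in parentheses is at least $\e^{-D(x)}$. Thus
\begin{equation}\label{step2}
\varrho(x)\gtrsim L^{3/2-4\theta}\,\e^{-\theta D(x)}\,s_1s_2\,\tilde\E[\delta(Y)S^{2\theta}].
\end{equation}

\emph{Step 3: the remaining integral.} We have $\nu_i/c_i=(\rho_i-\bar\rho_i)/(z_1-z_2)$. So under the new law $Y$ has mean zero, and its standard deviation satisfies $\sigma_Y\le2L/(z_1-z_2)$.

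Next, $\nu_i\ge(1-\rho_i)^2$, so $\tilde\E S\ge\sum_i(1-\rho_i)^2\min(1,\rho_i)$. Since $\sum_i\rho_i$ is at distance $\frac14$ from the integers, either $\sum_{\rho_i\le1/2}\rho_i\ge\frac18$ or $\sum_{\rho_i>1/2}|1-\rho_i|\ge\frac18$. In the first case $\tilde\E S\ge1/32$. In the second case the sum has at most $2L$ terms, and the Cauchy--Schwarz inequality gives $\tilde\E S\ge1/(256L)$.

The linear forms $Y$ and $S$ are not proportional, because $c_1<0<c_L$. Write $S=\tilde\E S+\alpha Y+\alpha'Z$, where $\alpha'>0$ and $(Y/\sigma_Y,Z)$ has mean zero and identity covariance. This pair has a log-concave density. On the segment $Y=0$, $0\le Z\le1/9$ we have $S\ge\tilde\E S$. So (F4) gives
$$
\tilde\E[\delta(Y)S^{2\theta}]\gtrsim(\tilde\E S)^{2\theta}/\sigma_Y\gtrsim L^{-2\theta-1}(z_1-z_2).
$$
Insert this in (\ref{step2}), and use $s_1s_2(z_1-z_2)=s_2-s_1$ and (\ref{len}).
\end{proof}

\subsection{Proofs of Theorems \ref{t:mean} and \ref{t:tail}}\label{s:proofs}

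{\bf Proof of Theorem \ref{t:mean}.} Put $\kappa=L-1/\theta=\ell+\frac12$. Take $u<b_1$ and $\varphi=\Phi(u)$ with $u+\kappa/\varphi>0$; for instance, $u=0$ qualifies. Each function $u/(b_i-u)$ increases with $u$. Hence $yU(y)\ge u\varphi$ for $y\ge\varphi$, and Theorem \ref{t:lap} gives
$$
\E\,\e^{-\theta w\mu_1}\le(1+w/\varphi)^{-\theta(L+u\varphi)},\qquad w>0 .
$$
Since $\theta(L+u\varphi)>1$, Lemma \ref{l:red} yields
$$
\E\Err^2=\theta\int_0^\infty\E\,\e^{-\theta w\mu_1}\dd w\le\frac{\theta\varphi}{\theta(L+u\varphi)-1}=\frac1{u+\kappa/\varphi}.
$$
Optimizing over $u$ gives $T_\kappa$. The choice $u=-1/\lambda$ has $\varphi=\lambda d_\lambda$ and gives (\ref{eff}).

For the power scheme, every orthogonal projector ${\bf\Pi}$ satisfies $\|{\bf\Pi A}\|_2^{2q+1}\le\|{\bf\Pi}({\bf AA}^*)^q{\bf A}\|_2$. This is \cite[Proposition 8.6]{hmt} applied to the real counterparts. Take ${\bf\Pi}=I-{\bf QQ}^*$ and apply the case $q=0$ to $({\bf AA}^*)^q{\bf A}$.\hfill$\square$

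\medskip
{\bf Proof of Theorem \ref{t:tail}.} The event in question is $\{\mu_1\le x\}$. If $x<b_1$, it is empty, and $D(x)=\infty$ because $h_x(s)\to L$ as $s\to\infty$. So let $x\ge b_1$.

For $[\varphi,\psi]\subset J_x$, Markov's inequality and Theorem \ref{t:lap} give
$$
\PP\{\mu_1\le x\}\le\exp\Big(-\theta\int_\varphi^\psi\big(U(y)+L/y-x\big)\dd y\Big).
$$
Let $[\varphi,\psi]$ exhaust $J_x$ and use Lemma \ref{l:rate}(i). This proves the upper bound, which is trivial when $J_x$ is empty.

For the lower bound, note that the probability is one if $x\ge b_L$. We may therefore assume $b_1\le x<b_L$. Then $b_1$ has multiplicity at most $\ell$, so $\lim_{s\to\infty}h_{b_1}(s)\ge1$ and $D(b_1)=\infty$. This settles $x=b_1$.

Put $x_0=1/T_{\ell+1/2}$. By (\ref{hphi}), for $y\ge b_1$ we have $\sup_sh_y(s)>\frac12$ exactly when $y<x_0$. Since $\sup h_{b_1}\ge1$ and $h_{b_L}\le0$, it follows that $b_1<x_0\le b_L$.

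Let $b_1<x\le x_0$. Since $\mu_j\ge b_j$, at most $\ell$ of the $\mu_j$ lie in $(b_1,x)$. Lemmas \ref{l:kr}, \ref{l:dens} and \ref{l:rate}(ii) give
$$
\PP\{\mu_1\le x\}\ge\frac1\ell\int_{b_1}^x\varrho(y)\dd y\gtrsim L^{-6\theta-3/2}\int_{b_1}^x(-D'(y))\,\e^{-\theta D(y)}\dd y\gtrsim L^{-6\theta-3/2}\e^{-\theta D(x)} .
$$
Finally let $x>x_0$. Lemma \ref{l:rate}(iii) gives $D(x_0)\le5+\frac12\log L$, so
$$
\PP\{\mu_1\le x\}\ge\PP\{\mu_1\le x_0\}\gtrsim L^{-(13\theta+3)/2}.
$$
For $\theta=2$ we have $(13\theta+3)/2<15$, and $D(x)\ge0$. The lower bound follows.\hfill$\square$

\begin{remark}
The proofs hold unchanged for complex matrices and complex Gaussian test matrices, with $\theta=1$. They give $\E\Err^2\le T_\ell$, and (\ref{tail}) with $\e^{-D(x)}$. They do not cover real test matrices, because Lemmas \ref{l:assoc} and \ref{l:sph} use $\theta\ge1$.
\end{remark}

\begin{corollary}[Bounds in terms of the trailing singular values]\label{c:simple}
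Let $k\ge1$, $p\ge0$ and $\ell=k+p<r$. Then for $t\ge1$ and $0<\varepsilon<1$,
\begin{gather}
\E\Err\le(\E\Err^2)^{1/2}\le\frac{\tau_k}{\sqrt{k+p+1/2}-\sqrt k},\label{c1}\\
\PP\Big\{\Err\ge t\,\frac{\e\sqrt{k+p+1}}{p+1}\,\tau_k\Big\}\le t^{-4(p+1)},\label{c2}\\
\PP\Big\{\Err\ge\frac{(1-\varepsilon)^{-1/2}\,\tau_k}{\sqrt L-\sqrt k}\Big\}\le\exp\Big(-\frac43(kL)^{1/4}(\sqrt L-\sqrt k)\,\varepsilon^{3/2}\Big).\label{c3}
\end{gather}
\end{corollary}
\begin{proof}
We have $d_\lambda\le k+\tau_k^2/\lambda$. Choose $\lambda$ so that the right side equals $\sqrt{k(\ell+1/2)}$. Then (\ref{eff}) gives (\ref{c1}).

Put $a=x\tau_k^2$ and replace $s$ by $s/x$ in (\ref{rate}). For $0<s<1$, the $i$th summand is then at most $1/(1-s)$ and at most $x\sigma_i^2/s$. Hence, for $0<s_1<s_2<1$,
\begin{equation}\label{Dlow}
D(x)\ge\int_{s_1}^{s_2}\Big(L-\frac k{1-s}-\frac as\Big)\frac{\dd s}s .
\end{equation}
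In (\ref{c2}), $a=(p+1)^2/(\e^2t^2L)$. With $s_1=a/(p+1)$ and $s_2=(p+1)/L$ we get
$$
D(x)\ge(p+1)\log(\e^2t^2)-k\log(L/k)-(p+1)\ge2(p+1)\log t .
$$
In (\ref{c3}), $a=(1-\varepsilon)Ls_0^2$ with $s_0=1-\sqrt{k/L}$. At $s=s_0(1-\gamma)$, the bracket in (\ref{Dlow}) equals $(Ls_0^2/s)(\varepsilon-\gamma^2/(1-s))$. Therefore
$$
D(x)\ge Ls_0\int_0^{\sqrt{\varepsilon(1-s_0)}}\Big(\varepsilon-\frac{\gamma^2}{1-s_0}\Big)\dd\gamma=\frac23(kL)^{1/4}(\sqrt L-\sqrt k)\,\varepsilon^{3/2}.
$$
Both tail bounds now follow from Theorem \ref{t:tail}.
\end{proof}

For $p\ge1$, the second term of (\ref{old1}) alone is at least $9\e/8>3$ times the right side of (\ref{c1}). The threshold in (\ref{c2}) is smaller than the last term of the threshold in (\ref{old2}), and the failure probability is smaller as well. The new bounds also hold without oversampling.

\section{Examples}

The first example evaluates the bounds on one spectrum and involves no simulation. The other two show that the constants in Theorem \ref{t:mean} and (\ref{c1}) cannot be lowered.

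\begin{example}
Take the slowly decaying test spectrum of \cite{llj}, $\sigma_i=0.9^{i-1}$ for $i\le80$, with $k=10$ and $p=4$. The bound (\ref{old1}) on $\E\Err$ is about $6.10$, while (\ref{c1}) gives $1.24$. For $\lambda=0.4$ we have $d_\lambda\approx6.31$, and (\ref{eff}) gives $\E\Err\le0.56$. No matrix of rank 14 has error below $\sigma_{15}\approx0.23$.
\end{example}

\begin{example}\label{ex:rep}
Fix ${\bf A}$ and $\ell$, and run Algorithm \ref{alg} on ${\bf A}\otimes I_N$ with $N\ell$ samples and $q=0$. Let $T_\kappa$ refer to ${\bf A}$. Theorem \ref{t:mean} gives $\E\Err^2\le T_{\ell+1/(2N)}\le T_\ell$.

By Lemma \ref{l:rate}(i), the rate for ${\bf A}\otimes I_N$ vanishes at $x_N=1/T_{\ell+1/N}$. So $\PP\{\mu_1\le x_N\}\ge c(N\ell+1)^{-15}$. Also $x_N\to1/T_\ell$, because $1/T_\kappa$ is convex in $\kappa$. The eigenvalue $\mu_1$ is a $2b_r$-Lipschitz function of a Haar unitary quaternion matrix of order $Nr$. Hence $\PP\{|\mu_1-\E\mu_1|>\varepsilon\}$ is exponentially small in $N$ for fixed $\varepsilon>0$ \cite[Chap.~5]{me}. It follows that $\limsup\E\mu_1\le1/T_\ell$. Since $\E\Err\ge(\E\mu_1)^{-1/2}$, we conclude that $\E\Err\to\sqrt{T_\ell}$. Thus Theorem \ref{t:mean} is attained in the limit for every shape of spectrum.
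\end{example}

\begin{example}
Fix $k<\ell$. Let ${\bf A}$ have $k$ singular values $\sqrt M$ and $M$ singular values $1/\sqrt M$, so that $\tau_k=1$. As $M\to\infty$, the concave function $u+\ell/\Phi(u)$ converges on $u<0$ to $u+\ell/(1-k/u)$. The limit has a strict interior maximum equal to $(\sqrt\ell-\sqrt k)^2$. Hence $T_\ell\to(\sqrt\ell-\sqrt k)^{-2}$.

For ${\bf A}\otimes I_N$ with target rank $Nk$ and $N\ell$ samples, the right side of (\ref{c1}) tends to $(\sqrt\ell-\sqrt k)^{-1}$. By Example \ref{ex:rep}, the constant one in (\ref{c1}) is therefore optimal for every ratio $k/\ell<1$.
\end{example}

\section{Conclusion}

We have determined the upper tail of the spectral error of randomized QSVD, for every matrix and every threshold, up to a factor polynomial in the number of samples. The Laplace transform inequality behind the upper bound also gives an average bound with optimal constant. These results supersede the spectral bounds of \cite{llj}; its Frobenius bounds are not treated here. For the power scheme we have proved upper bounds only. We have not optimized the exponent 15 in (\ref{tail}), and the case of real test matrices is left open.

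\end{document}
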